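# The Price of Bounded Adaptation in Two-Way Source-Channel Coding of Binary Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how far the two-way lossy coding bounds of Weng, Alajaji, and Linder can be improved for binary sources under Hamming distortion. The channel is the binary additive two-way channel with independent noises of equal level. Among sources whose four joint probabilities are at least $1/n$, restricting the code to $L$ rounds multiplies the required number of channel uses by a worst-case factor of $\Theta(\ell_L/\ell_{L+1})$. Here $\ell_L$ is the $L$-fold iterated logarithm of $n$, truncated below at one, and the constants depend on neither $L$ nor $n$. One additional round can gain the whole factor. In particular, every additional message can reduce the sum rate of Kaspi's source reproduction problem by an unbounded factor. For the same class of sources, the genie-aided outer bound is loose by a worst-case factor of $\Theta(n)$. Finally, for arbitrary finite sources, we show that the corner of this bound is achievable only if the Wyner-Ziv and conditional rate-distortion functions agree. This last result assumes distortions above their minimum values and outside the affine pieces of the conditional rate-distortion functions.

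## I. Introduction

On Shannon's two-way channel (TWC) [2], each terminal may adapt its inputs to the signals it has received. For correlated sources, adaptation can help even when it does not enlarge the capacity region, because a terminal can learn which of its source symbols are worth describing.

Weng, Alajaji, and Linder [1] gave inner and outer bounds for this joint source-channel coding (JSCC) problem. Each of their schemes spends a bounded number of rounds on a source symbol. We ask how much this restriction can cost, and how far their outer bounds can be from the optimum.

### A. Literature Review

Kaspi [4] extended the Wyner-Ziv (WZ) theorem [3] to any fixed number of alternating messages. Separation theorems for two independent one-way channels appear in [5] and [14].

Whether more messages can help in source reproduction remained open until the work of Ma and Ishwar [6], [7]. Under an erasure distortion measure, they showed that two messages can beat one by an unbounded factor. We know of no published counterpart for $L+1$ versus $L$ messages with $L\ge2$.

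More is known for function computation. Computing AND can require infinitely many messages [7], and the additive penalty for $r$ rounds can be of order $r^{-2}$ [8]. Iterated logarithms govern the round trade-offs for sparse set disjointness and set intersection [10], [11]. In these problems the objective depends on both inputs, whereas a Hamming distortion involves only one.

### B. Notation and Problem Setup

Logarithms are natural, $h$ is the binary entropy function, and $z_+=\max\{z,0\}$. We write $f\lesssim g$ if $f$ is at most an absolute constant times $g$, and $f\asymp g$ if this holds in both directions. The terminals are indexed by $j\ne j'$ in $\{1,2\}$. For $n\ge4$, let
$$\ell_0=n,\qquad \ell_{i+1}=\max\{1,\ln\ell_i\},\qquad \rho_L=\ell_L/\ell_{L+1}\ge1 .$$
Let $\mathcal P_n$ be the set of distributions on $\{0,1\}^2$ whose entries are all at least $1/n$.

Terminal $j$ observes $S_j^K$, where the pairs $(S_{1,k},S_{2,k})$ are independent and identically distributed. After $N$ channel uses, terminal $j'$ must reconstruct $S_j^K$ with expected per-letter distortion at most $D_j$. We use the channel of [1, Example 5],
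$$Y_j=X_1\oplus X_2\oplus Z_j,\qquad j=1,2,$$
where $Z_1$ and $Z_2$ are independent memoryless binary noises. The capacity from terminal $j$ to terminal $j'$ is denoted by $C_j>0$. Except in Lemma 1 and Theorem 5, the sources are binary and the distortion is Hamming.

### C. Related Work and Our Approach

The inner bounds of [1] include WZ coding followed by channel coding (Corollary 4), an adaptive hybrid scheme (Theorem 1), and an $L$-round separate scheme (Proposition 2). On our channel, the genie-aided outer bound [1, Lemma 2] reads
$$K\,R_{S_j|S_{j'}}(D_j)\le N C_j,\qquad j=1,2,\tag{1}$$
where $R_{S_j|S_{j'}}$ is the conditional rate-distortion (RD) function. By [1, Theorem 4], this bound is tight when the WZ and conditional RD functions coincide.

Our starting point is that, for certain binary sources, the cheapest way to lower the Hamming distortion is to locate the positions where both bits equal one. Our protocol for this task is a single-letter version of the sieve of Håstad and Wigderson [9], with the accelerating schedule of Sağlam and Tardos [10].

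To show that no binary source gains more from interaction, we need lower bounds that hold for every source, every distortion, and any number of rounds. These use the product structure of transcripts, as in the information bounds for AND in [12] and [13].

### D. Summary of Contributions

- **Inner bounds.** For every source in $\mathcal P_n$, $L$ rounds come within a factor $O(\rho_L)$ of unlimited interaction (Theorem 1). An explicit source attains this factor between $L$ and $L+1$ rounds (Theorem 2). Together these give the worst-case price of bounded adaptation when $C_1=C_2$ (Theorem 3).
- **Outer bounds.** On $\mathcal P_n$ with $C_1=C_2$, the bound (1) is loose by a worst-case factor of $\Theta(n)$ (Theorem 4). Under two nondegeneracy conditions, the hypothesis of [1, Theorem 4] is necessary for achieving the corner of (1) (Theorem 5).

Section II gives definitions and basic inequalities. Sections III and IV contain the forward and converse results, and Section V gives examples. The longer proofs are in the Appendix.

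## II. Preliminaries

### A. Definitions

**Definition 1.** A code has *depth $L$* if its channel uses can be divided into consecutive blocks with the following properties.

1. Each input depends only on the sender's source sequence and on its outputs in earlier blocks.
2. Each index $k$ has a window of at most $L$ consecutive blocks. The encoders before the window do not use $S_{1,k}$ or $S_{2,k}$, and the reconstructions of these two symbols use no output after the window.

Common randomness is allowed. Every code has finite depth, since the blocks may have length one. Let $B_L(D_1,D_2)$ be the infimum of $\lim N/K$ over sequences of depth-$L$ codes that asymptotically meet $(D_1,D_2)$. Define $B_\infty$ in the same way with no restriction on depth.

**Definition 2.** An *$L$-round protocol* for one source pair is a finite-valued transcript $T=(T_0,(T_{1,l},T_{2,l})_{l=1}^L)$. The variable $T_0$ is independent of the sources. In round $l$, terminal $j$ draws $T_{j,l}$ from a kernel that depends on $S_j$, $T_0$, and the earlier rounds. The two draws are conditionally independent.

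The *cost* of a protocol is
$$I(T)=I(S_1;T|S_2)+I(S_2;T|S_1).$$
Let $e_j(T)$ be the least expected distortion of an estimate of $S_j$ from $(S_{j'},T)$. Given $(S_1,S_2)=(x,y)$, the transcript has a law of the form
$$P_{xy}(\tau)=\alpha_\tau(x)\beta_\tau(y).\tag{2}$$

Mixing protocols through $T_0$ averages their costs and distortions. Running protocols in parallel with independent randomness costs at most the sum of their costs. Neither operation increases the number of rounds.

### B. Rate-Distortion Functions

Define
$$R_L(D_1,D_2)=\lim_{\epsilon\downarrow0}\ \inf\{I(T):T\text{ has }L\text{ rounds and }e_j(T)\le D_j+\epsilon,\ j=1,2\}.$$
Define $R_\infty$ by allowing any finite number of rounds, and put
$$R_{\rm g}=R_{S_1|S_2}(D_1)+R_{S_2|S_1}(D_2).$$
Then $R_{\rm g}\le R_\infty\le R_L$. By continuity, the infima may be restricted to *positive* protocols, whose kernels have no zero entries.

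**Lemma 1.** For arbitrary finite sources and distortion measures, a depth-$L$ code yields an $L$-round protocol with no larger distortions and with $I(S_j;T|S_{j'})\le (N/K)C_j$. If $C_1=C_2=C$, then
$$\frac{R_L}{2C}\le B_L\le\frac{R_L}{C},\qquad L=1,2,\dots,\infty.$$

The proof follows the separation arguments of [4] and [5] and is given in Appendix A.

### C. Information Bounds for Binary Sources

Write
$$p=P_{S_1,S_2}(0,0),\quad a=P_{S_1,S_2}(1,0),\quad b=P_{S_1,S_2}(0,1),\quad c=P_{S_1,S_2}(1,1).$$
*Column $y$* consists of the two pairs with $S_2=y$, and *row $x$* of the two pairs with $S_1=x$. We call rows and columns *lines*.

Consider a line with masses $m,m'$ and corresponding transcript laws $P,Q$. Its cost is
$$J(m,m';P,Q)=\min_M\,[\,mD(P\|M)+m'D(Q\|M)\,],$$
and $I(T)$ is the sum of the costs of the four lines. If $m\ge m'$, the line contributes $m'-g$ to the relevant error probability, where
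$$g=\sum_\tau\big(m'Q(\tau)-mP(\tau)\big)_+$$
is its *gain*. Thus $e_1$ is the sum of the two column errors, and $e_2$ is the sum of the two row errors.

Let $\Lambda(z)=1+(\ln z)_+$ and $\eta(m,m')=(m+m')\,h\big(m'/(m+m')\big)$. The function $\eta$ is symmetric and nondecreasing in each argument, and
$$\eta(m,m')\asymp m'\Lambda(m/m')\qquad(m\ge m').$$
The cost $J$ is nondecreasing and homogeneous in the masses, and
$$J\le\min\{\eta(m,m'),\ m'D(Q\|P),\ mD(P\|Q)\}.\tag{3}$$

We also need a pointwise form of $J$. Put $\phi(u,r)=u\ln(u/r)-u+r$ and
$$\iota(m,m';u,v)=\min_{r>0}\,[\,m\phi(u,r)+m'\phi(v,r)\,]\ge0 .$$
Then $J=\sum_\tau\iota(m,m';P(\tau),Q(\tau))$, and $\iota$ is homogeneous in $(u,v)$.

**Lemma 2.** We have
$$\iota(m,m';u,v)\ge\tfrac12\min\{m,m'\}(\sqrt u-\sqrt v)^2,\tag{4}$$
$$\iota(m,m';1,s)\gtrsim s\min\{m,m'\}\,\Lambda(\min\{s,m/m'\})\qquad(s\ge2).\tag{5}$$
A line with $m\ge m'$ and gain $g$ satisfies
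$$J\ge\int_0^g\ln\frac{m+v}{m'-v}\,dv.\tag{6}$$
Equality in (6) is attained by the usual RD test channel, whose backward channel is binary symmetric.

*Proof.* Inequality (4) follows from $\phi(u,r)\ge(\sqrt u-\sqrt r)^2$ by minimizing over $r$. It implies (5) with $\Lambda$ replaced by one, which settles the case $m\le m'$.

For $m>m'$, let $z=\min\{s,m/m'\}$. The minimizer $r=(m+m's)/(m+m')$ is at most $2s/z$. Hence $\iota\ge m'\phi(s,r)\ge m's(\ln z-2)$. Combining the two estimates gives (5).

Finally, Fano's inequality gives $J\ge\eta(m,m')-\eta(m+g,m'-g)$, which equals the integral in (6). $\square$

In particular, (4) bounds the total variation distance:
$$\mathrm{TV}(P,Q)^2\lesssim J/\min\{m,m'\}.\tag{7}$$

## III. Forward Theorem Based on Round Reduction

We first construct a protocol that removes nearly all the error in one column. We then bound from below the cost that any protocol must pay for a given gain. Comparing the two gives the forward theorem.

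### A. The Sieve Protocol

Let $L_*$ be the least $L\ge1$ with $\ell_L\le e$. Put
$$\nu=\min\{a,b\},\qquad k=\max\{a,b\}/\nu,\qquad \kappa=\ln k.$$
Let $\pi_i=a$ for odd $i$ and $\pi_i=b$ for even $i$.

**Lemma 3.** For $0\le m\le L_*$, there is a protocol with $m$ alternating messages whose error $\delta$ in column 1 satisfies
$$I(T)+\ell_1\delta\le\eta(b,c)+\eta(a,c)+4\nu+2\pi_m(\kappa+\ell_{m+1}).\tag{8}$$
Consequently, for every $L\ge1$, some $L$-round protocol satisfies
$$I(T)+\ell_1\delta\lesssim\eta(b,c)+\eta(a,c)+\rho_L\,\eta(a,b).\tag{9}$$

*Proof.* Put $z_i=2\kappa+2\ell_{i+1}$, and number the messages $m,m-1,\dots,1$ in order of transmission. Terminal 1 sends the odd-numbered messages and terminal 2 sends the others. In message $i$, a sender holding 1 says "continue." A sender holding 0 says "continue" with probability $e^{-z_i}$ and otherwise stops the protocol.

In column 1, terminal 2 estimates $S_1=0$ exactly when terminal 1 has stopped. Thus $\delta\le be^{-z_1}$ for $m\ge1$, and $\delta\le b$ for $m=0$.

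By (3), column 1 and row 1 together cost at most $\eta(b,c)+\eta(a,c)$. The other two lines cost at most $aD(P_{10}\|P_{00})+bD(P_{01}\|P_{00})$. By the chain rule, message $i$ contributes $\pi_iz_i$ times the probability that the other terminal, holding 0, has not yet stopped. Since $\ell_1\le z_0$, these two costs and $\ell_1\delta$ sum to at most
$$\pi_mz_m+\sum_{i=1}^m\pi_{i-1}z_{i-1}e^{-z_i}.$$
Now $\pi_{i-1}\le k\nu$, $z_{i-1}\le2k\ell_i$, and $e^{-z_i}\le(k\ell_i)^{-2}$. The $i$th summand is therefore at most $2\nu/\ell_i$. Since $\ell_{i+1}\le\ell_i/2$ for $1\le i<L_*$, the sum is at most $4\nu$. This proves (8).

For (9), we may assume $L\le L_*$, because $\rho_{L_*}\le e$. Recall that $\eta(a,b)\asymp\nu(1+\kappa)$. There are two cases.

- If $k\ge\sqrt{\ell_L}$, choose $m\in\{L-1,L\}$ with $\pi_m=\nu$. The last two terms of (8) are $O(\nu(\kappa+\ell_L))$, and $1+\kappa\ge\ell_{L+1}/2$.
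- If $k<\sqrt{\ell_L}$, choose $m=L$. These terms are $O(\nu(1+\kappa)\sqrt{\ell_L}\,\ell_{L+1})$, and $\sqrt{\ell_L}\,\ell_{L+1}\lesssim\rho_L$.

In both cases the terms are $O(\rho_L\eta(a,b))$. $\square$

### B. The Cost of a Given Gain

After relabeling bits and terminals, any chosen line is column 1 with $b\ge c$. Put
$$\mu_a=\min\{p,a\},\qquad\mu_b=\min\{p,b\},\qquad\Xi=\eta(\mu_a,\mu_b).$$
For a protocol $T$, let $g=\theta c$ be its gain in column 1, and define
$$g^0=\sum_\tau\big(cP_{10}(\tau)-bP_{00}(\tau)\big)_+.$$
This is the column-1 gain of a one-message protocol in which terminal 1 simulates $T$ with $S_2=0$ and sends the result.

**Lemma 4.** Let $b\ge c$. Every positive protocol, with any number of rounds, satisfies the following.

(a) $g-g^0\lesssim c\,I(T)/\Xi$.

(b) If $b\ge2c$ or $\theta\ge1/2$, then $I(T)\gtrsim\theta\,(\eta(b,c)+\Xi)$.

(c) If $\theta\ge1/2$ and $p\le\min\{a,b\}$, then
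$$I(T)\gtrsim p\,\Lambda\Big(\min\Big\{\frac1{1-\theta},\frac ap,\frac bp\Big\}\Big).$$

The proof is in Appendix B.

### C. Main Result: Round Reduction

**Theorem 1.** Let the source belong to $\mathcal P_n$, and use Hamming distortion. For every $L\ge1$ and all $D_1,D_2\ge0$,
$$R_L(D_1,D_2)\lesssim\rho_L\,R_\infty(D_1,D_2).$$

The proof, given in Appendix C, treats the four lines separately. For each line, a mixture of the sieve and one-message protocols nearly matches the original gain. We run the four protocols in parallel and remove the remaining excess distortion by revealing a fraction of the source bits.

## IV. Converse Results and Complete Characterizations

### A. A Source That Needs One More Round

**Theorem 2.** There is an absolute constant $A_0$ with the following property. Suppose $L\ge1$ and $\ell_L\ge A_0$. Put $u=\ell_1/(n\ell_L)$, and consider the source in $\mathcal P_n$ with
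$$c=\frac1n,\qquad(a,b)=\begin{cases}(\ell_1/n,\ u),&L\text{ odd},\\(u,\ \ell_1/n),&L\text{ even}.\end{cases}$$
At the Hamming distortions $D_1=a+c/2$ and $D_2=1$,
$$R_L\gtrsim u\,\ell_L\qquad\text{and}\qquad R_{L+1}\lesssim u\,\ell_{L+1}.$$
The second bound is achieved with $L+1$ alternating messages.

*Proof.* For large $A_0$, we have $L<L_*$, $p\ge1/2$, and $p/\max\{a,b\}\ge\sqrt n$.

*Upper bound.* Apply (8) with $m=L+1$. Here $\pi_m=\nu=u$, $\kappa=\ell_{L+1}$, and $c\le\nu$. Hence $I(T)+\ell_1\delta\lesssim u\ell_{L+1}$. In particular $\delta\lesssim c/\rho_L$, which is at most $c/2$ for large $A_0$. The error in column 0 is at most $a$, so the protocol meets $D_1$.

*Lower bound.* Suppose that a positive $L$-round protocol has $e_1\le a+0.6c$ and
$$I:=I(T)\le\epsilon u\ell_L=\epsilon\ell_1/n,$$
where $\epsilon$ is a small absolute constant. By (6), the gain in column 0 is at most $I/\ln(p/a)\le2\epsilon c$. The gain in column 1 is therefore at least $c/4$.

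If $L=1$, then $b=c$ and $a=\ell_1/n$. In a one-round protocol, $\mathrm{TV}(P_{01},P_{11})=\mathrm{TV}(P_{00},P_{10})$. By (7), the gain in column 1 is $O(c\sqrt\epsilon)$, a contradiction.

Now let $L\ge2$. Assign round $i$ to terminal 1 if $L-i$ is even, and to terminal 2 otherwise. Let $w_i=a$ in the first case and $w_i=b$ in the second. Then $w_1=\ell_1/n$, and $w_i\ge u$ for all $i$.

Let $r_i$ be the likelihood ratio, for source bit 1 against source bit 0, of all messages sent through round $i$ by the terminal assigned to round $i$. Put $r_0=1$. The gain in column 1 is at most $c\,P_{11}(r_L>b/c)$, and $b/c\ge\ell_1/\ell_L\ge\sqrt{\ell_1}$. Thus
$$P_{11}\big(r_L>\sqrt{\ell_1}\big)\ge1/4.\tag{10}$$

Set $z_0=1$, $z_1=2$, and $z_i=\sqrt{\ell_{L+1-i}}$ for $2\le i\le L$. Suppose round $i$ is assigned to terminal 1, and consider the history consisting of the first $i-1$ rounds and $T_{1,i}$. By (2), this history has $P_{11}/P_{10}=r_{i-1}$ and $P_{10}/P_{00}=r_i$. Data processing and (5) give
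$$P_{11}(r_i>z_i,\ r_{i-1}\le z_{i-1})\le z_{i-1}P_{10}(r_i>z_i)\lesssim\frac{z_{i-1}I}{w_i\ln z_i}.\tag{11}$$
The same final bound holds for a round assigned to terminal 2, using row 0 and $P_{01}$.

For $i=1$, the right side of (11) is $O(\epsilon)$ because $w_1=\ell_1/n$. For $i=2$, it is $O(\epsilon)$ because $\ln z_2=\ell_L/2$. For $i\ge3$, it is $O(\epsilon\ell_L/\sqrt{\ell_{L+2-i}})$, and
$$\sum_{i=3}^L\frac{\ell_L}{\sqrt{\ell_{L+2-i}}}\lesssim\ell_Le^{-\ell_L/2}\lesssim1.$$
If $r_L>z_L$, then one of the events in (11) occurs. Hence $P_{11}(r_L>z_L)\lesssim\epsilon$, which contradicts (10) for small $\epsilon$. $\square$

### B. The Worst-Case Price of Bounded Depth

Below, suprema range over sources in $\mathcal P_n$ and over Hamming distortion pairs for which the denominator is positive.

**Theorem 3.** Let $C_1=C_2$. Uniformly in $n\ge4$ and $L\ge1$,
$$\sup\frac{B_L}{B_\infty}\asymp\sup\frac{B_L}{B_{L+1}}\asymp\frac{\ell_L}{\ell_{L+1}}.$$
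The same relations hold with $R$ in place of $B$.

*Proof.* For $R$, Theorem 1 gives the upper bounds, and Theorem 2 gives the lower bounds when $\ell_L\ge A_0$. Otherwise $\rho_L\le A_0$, and it suffices that every ratio is at least one. Lemma 1 transfers the result to $B$. $\square$

### C. The Genie-Aided Bound

When $C_1=C_2=C$, the bound (1) states that $B_\infty\ge B_{\rm g}:=\max_jR_{S_j|S_{j'}}(D_j)/C$.

**Theorem 4.** Let $C_1=C_2$. On $\mathcal P_n$ under Hamming distortion,
$$\sup\frac{B_\infty}{B_{\rm g}}\asymp\sup\frac{R_\infty}{R_{\rm g}}\asymp n.$$

*Proof.* By Lemma 1, it suffices to treat $R$.

Take optimal conditional RD test channels, one for each line. Let each terminal send independent outputs of both of its test channels. Every mass is at most $n$ times every other mass. By monotonicity and homogeneity of $J$, a test channel costs at most $n$ times as much in the parallel line as in its own. Hence $R_1\le(n+1)R_{\rm g}$.

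For the lower bound, we may assume $n\ge5$. Take $b=c=1/n$ and $p=2a$, so that $a\ge1/5$. Let $D_1=a+c-c^2$ and $D_2=1$. The equality case of (6), applied to column 1, gives $R_{\rm g}\lesssim c^3$.

Consider a positive protocol of cost $I$. Its gain in column 0 is at most $I/\ln2$ by (6). Since $\Xi\gtrsim c$, Lemma 4(a) and (7) bound its gain in column 1 by $O(I+c\sqrt I)$. A total gain of order $c^2$ therefore requires $I\gtrsim c^2$. Thus $R_\infty/R_{\rm g}\gtrsim n$. $\square$

The next result is a converse to [1, Theorem 4] on our channel. It allows arbitrary finite alphabets, finite-valued distortion measures $d_j$, and unequal capacities.

**Theorem 5.** For $j=1,2$, assume that

1. $D_j>\mathbb E[\min_{\hat s}d_j(S_j,\hat s)]$, and
2. $D_j$ lies in no closed interval of positive length on which $R_{S_j|S_{j'}}$ is affine.

Then $R_\infty(D_1,D_2)=R_{\rm g}$ if and only if
$$R^{(j)}_{\rm WZ}(D_j)=R_{S_j|S_{j'}}(D_j),\qquad j=1,2.\tag{12}$$
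Consequently, if both inequalities in (1) are equalities, then $(D_1,D_2)$ is achievable at rate $K/N$ if and only if (12) holds.

The proof is in Appendix D.

## V. Examples and Discussion

### A. Examples

In both examples, $C_1=C_2$ and $n$ is large.

**Example 1 (Non-adaptive coding).** Non-adaptive codes, including those of [1, Corollary 4], have depth one. By Theorem 3, the best such codes lose a worst-case factor of $\Theta(\ln n/\ln\ln n)$.

**Example 2 (Adaptive hybrid coding).** The scheme of [1, Theorem 1] reconstructs a source block one transmission block after introducing it. It therefore has depth two, for any auxiliary alphabets and any super-symbol length. For the source
$$a=\frac{\ln n}{n\ln\ln n},\qquad b=\frac{\ln n}{n},\qquad c=\frac1n$$
and $D_1=a+c/2$, it needs $\Omega(\ln\ln n/\ln\ln\ln n)$ times as many channel uses as a three-message separate scheme. Setting $c=0$ instead gives a Z-correlated source as in [1, Example 5], for which one round is optimal.

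### B. Adaptive Coding with More Past Information

The memory-$\mu$ extension sketched in [1, Section VI-B] has depth $\mu+1$ when decoded with a window of $\mu+1$ blocks. Theorem 2 therefore shows that no fixed $\mu$ gives a bounded loss with such a decoder. The same conclusion holds for every fixed $L$ in [1, Proposition 2]. By Theorem 3, a constant-factor guarantee on $\mathcal P_n$ requires $L_*-O(1)$ rounds, and $L_*=\log^*n+O(1)$ rounds suffice.

### C. Scope of the Results

Since $R_1\le2\ln2$ for binary sources, large ratios occur only when the optimal rate is small.

The first assumption of Theorem 5 cannot be dropped. Under Hamming distortion with $D_2=0$, terminal 2 can send its source first, after which terminal 1 attains the conditional RD function. Thus $R_\infty=R_{\rm g}$ even when there is a WZ rate loss, as for the doubly symmetric binary source [3].

## VI. Conclusions

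For binary sources under Hamming distortion, we found the worst-case order of the loss caused by limiting adaptation to $L$ rounds. We also found the worst-case order of the looseness of the genie-aided bound. The leading constants, and the corresponding orders for larger alphabets, remain open.

## Appendix

### A. Proof of Lemma 1

We condition on any common randomness and include it in $T_0$. Let $V_{j,i}=X_{j,i}\oplus Z_{j',i}$. Terminal $j'$ obtains this variable by subtracting its own input from its output. Let $V$ collect all these variables. Since $V_{2,i}$ is a noisy function of $S_2^K$ and the past, the chain rule gives
$$I(S_1^K;V|S_2^K)\le\sum_iI(X_{1,i};V_{1,i})\le NC_1.$$

Fix $k$, and put $Q_k=(S_1^{k-1},S_{2,k+1}^K)$. Let $T_0^{(k)}$ consist of $Q_k$ and the part of $V$ before the window of $k$. It is independent of $(S_{1,k},S_{2,k})$. Let $T^{(k)}_{j,l}$ consist of the variables $V_{j,i}$ in the $l$th block of the window.

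Given the sources, the law of any initial set of blocks of $V$ is a function of $S_1^K$ times a function of $S_2^K$. Condition on these blocks, on $Q_k$, and on $(S_{1,k},S_{2,k})$. Then $S_{1,k+1}^K$ and $S_2^{k-1}$ are independent. The law of the first does not depend on $S_{2,k}$, and the law of the second does not depend on $S_{1,k}$.

It follows that $T^{(k)}$ is an $L$-round protocol. Moreover, the reconstruction of $S_{1,k}$ is a function of $(S_{2,k},T^{(k)},S_2^{k-1})$, so its distortion is at least $e_1(T^{(k)})$. Independence of the source pairs gives
$$I(S_1^K;V|S_2^K)=\sum_kI(S_{1,k};V,Q_k,S_2^{k-1}|S_{2,k})\ge\sum_kI(S_{1,k};T^{(k)}|S_{2,k}).$$
The other direction is symmetric, with the chain rule taken in reverse order. Mixing uniformly over $k$ proves the first assertion, and hence $R_L\le2CB_L$.

For achievability, we use [1, Proposition 2] with non-adaptive channel codes and time-sharing over $T_0$. On our channel, it states that the distortions of $T$ are achievable with $L$ blocks of lengths $N_l$ whenever
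$$N_lC>K\,I(S_j;T_{j,l}\mid S_{j'},T_0,\text{earlier rounds})\qquad\text{for all }j,l.$$
These mutual informations sum to $I(T)$, so $B_L\le R_L/C$. $\square$

### B. Proof of Lemma 4

Write $I=I(T)$. By (2), each transcript satisfies
$$(P_{00},P_{10},P_{01},P_{11})=\omega\,(1,s,t,st)$$
for some positive $\omega,s,t$. Keeping only column 0 and row 0 gives
$$I\ge\sum_\tau\omega F(s,t),\qquad F(s,t)=\iota(p,a;1,s)+\iota(p,b;1,t).$$

*Part (a).* We first show that
$$F(s,t)\gtrsim\Xi\,|(s-1)(t-1)|\qquad\text{whenever }(s-1)(t-1)<0.\tag{13}$$
This statement is symmetric in $(a,s)$ and $(b,t)$, so assume $s<1<t$. Put $v=1-s$. By (4), the first term of $F$ is $\gtrsim\mu_av^2$. We distinguish three cases.

- If $t\le2$, then (4) gives $F\gtrsim\mu_av^2+\mu_b(t-1)^2\ge2\sqrt{\mu_a\mu_b}\,v(t-1)$. This suffices because $\Xi\lesssim\sqrt{\mu_a\mu_b}$.
- If $t>2$ and $\mu_b\ge\mu_a$, then $F\gtrsim\mu_bt\gtrsim\Xi t$.
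- If $t>2$ and $\mu_b<\mu_a$, then $\mu_b=b$. Put $q=\mu_a/b\le p/b$, so that $\Xi\asymp b\Lambda(q)$. For $t\ge\sqrt q$, inequality (5) gives $F\gtrsim bt\Lambda(\sqrt q)\gtrsim\Xi t$. For $t<\sqrt q$,
$$F\gtrsim\mu_av^2+bt\ge2vtb\sqrt{q/t}\ge2vtb\,q^{1/4}\gtrsim\Xi vt.$$

This proves (13).

Since the four transcript laws each have mass one, $\sum\omega(s-1)(t-1)=0$. The positive terms of this sum thus have the same total magnitude as the negative terms, which is $O(I/\Xi)$ by (13). Using $b\ge c$, we obtain
$$g-g^0=\sum\omega(t-1)(cs-b)_+\le c\sum\omega\,[(s-1)(t-1)]_+\lesssim cI/\Xi.$$

*Part (b).* If $b\ge2c$, then (6) gives $I\ge g\ln(b/c)$. If $b<2c$ and $\theta\ge1/2$, it gives $I\gtrsim c$. In both cases $I\gtrsim\theta\eta(b,c)$.

If $g^0\le g/2$, part (a) gives $I\gtrsim\theta\Xi$, and we are done. Suppose instead that $g^0>g/2$, and put
$$W=\mu_a\Lambda(\min\{b/c,\ p/a\}).$$
For $b\ge2c$, inequality (5) gives
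$$I\gtrsim W\sum_{s>b/c}\omega s\ge Wg^0/c\ge\theta W/2.$$
For $b<2c$ and $\theta\ge1/2$, we have $\mathrm{TV}(P_{00},P_{10})\ge g^0/c\ge1/4$. Then (7) gives $I\gtrsim\mu_a\asymp W$.

It remains to check that $\Xi\lesssim W+\eta(b,c)$. If $\mu_a\ge\mu_b$, then $\Xi\lesssim\mu_a\le W$. Otherwise $\mu_a=a$ and $\Xi\asymp a\Lambda(\min\{b,p\}/a)$. This is $O(W)$ when $a\ge c$, while $\Xi\le\eta(c,b)$ when $a<c$.

*Part (c).* Put $\epsilon=1-\theta$, which is positive for a positive protocol. If $\epsilon>1/8$, the claim follows from part (b), since $\Xi\asymp p$.

Suppose $\epsilon\le1/8$. The error in column 1 is $\epsilon c$, and $b\ge c$, so
$$\sum\omega\,t\min\{s,1\}=\sum\min\{P_{01},P_{11}\}\le\epsilon.$$
By Markov's inequality, $\min\{s,t\}\le\sqrt{2\epsilon}\le1/2$ with $P_{00}$-probability at least $1/2$. If $s\le\sqrt{2\epsilon}$, then (5) gives
$$\iota(p,a;1,s)=s\,\iota(a,p;1,1/s)\gtrsim p\,\Lambda(\min\{(2\epsilon)^{-1/2},\ a/p\}).$$
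The analogous bound holds for $t$, with $b$ in place of $a$. Summing over these transcripts proves (c). $\square$

### C. Proof of Theorem 1

Fix a positive protocol $T$ with cost $I$. We construct an $L$-round protocol with cost $O(\rho_LI)$ and no larger distortions.

We first treat one line, relabeled as column 1 with $b\ge c$. For a target gain $\gamma$, define the *penalized cost* of a protocol $T'$ with column-1 gain $g'$ to be
$$I(T')+\ell_1(\gamma-g')_+.$$
Put
$$H=\eta(b,c)+\min\{\eta(p,a),\ \eta(a,b),\ \eta(p,b)\}.$$
The definition of $\Xi$ shows that
$$H\le\eta(b,c)+\Xi\qquad\text{if }p\ge\min\{a,b\}.\tag{14}$$

**Claim 1.** Some $L$-round protocol has penalized cost $O(\rho_LH)$ for the target $c$.

*Proof.* We give one protocol for each term in the minimum.

- Revealing $S_1$ costs $\eta(b,c)+\eta(p,a)$ and leaves no error.
- By (9) and $c\le b$, the sieve has penalized cost $O(\eta(b,c)+\rho_L\eta(a,b))$.
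- Complementing $S_1$ replaces $(p,a,b,c)$ by $(a,p,c,b)$. Lemma 3 assumes no ordering of the masses, so (9) then gives penalized cost $O(\eta(b,c)+\rho_L\eta(p,b))$.

The best of the three proves the claim. $\square$

**Claim 2.** For $0<\epsilon\le1/2$, some one-message protocol has gain at least $(1-\epsilon)c$ and cost at most $\eta(b,c)+p\ln(2/\epsilon)$.

*Proof.* Terminal 1 sends a bit that equals 1 with probability $1-\epsilon/2$ if $S_1=1$, and with probability $\epsilon c/(2b)$ if $S_1=0$. Using this bit as the estimate gives error $\epsilon c$ in column 1. Both rows have zero cost, and (3) bounds the costs of the two columns as stated. $\square$

**Claim 3.** Let $g=\theta c$ be the gain of $T$. Some $L$-round protocol has penalized cost $O(\rho_LI)$ for the target $g$.

*Proof.* We may assume $g>0$.

*Case 1: $\theta\ge1/2$.* If $p\ge\min\{a,b\}$, combine Claim 1, (14), and Lemma 4(b). Otherwise $H\asymp\eta(b,c)+p\Lambda(\min\{a,b\}/p)$. By Lemma 4(b) and (c), the better of Claim 1 and Claim 2 with $\epsilon=1-\theta$ then suffices.

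*Case 2: $\theta<1/2$ and $b\ge2c$.* Some protocol has penalized cost $O(\rho_L(\eta(b,c)+\Xi))$ for the target $c/2$. This follows from Claim 1 and (14) if $p\ge\min\{a,b\}$, and from Claim 2 with $\epsilon=1/2$ otherwise. Run this protocol with probability $2\theta$, and remain silent otherwise. Lemma 4(b) gives the required bound.

*Case 3: $\theta<1/2$, $b<2c$, and $\mu_a\ge b$.* Here $H\le2\Xi$. The one-message protocol defining $g^0$ has cost
$$J(p,a;P_{00},P_{10})+J(b,c;P_{00},P_{10})\le2I,$$
since $b\le p$ and $c\le a$. If $g^0\ge g$, this protocol suffices. Otherwise replace it by the protocol of Claim 1 with probability
$$f=\frac{g-g^0}{c-g^0}\le\frac{2(g-g^0)}c\lesssim\frac I\Xi,$$
where the last step is Lemma 4(a). Since $(1-f)g^0+fc=g$, the penalized cost is at most $2I+O(f\rho_LH)=O(\rho_LI)$.

*Case 4: $\theta<1/2$, $b<2c$, and $\mu_a<b$.* Terminal 1 sends the output of the RD test channel with gain $g$ for column 1. By Lemma 2, its cost in that column is at most $I$.

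The backward crossover probability $(c-g)/(b+c)$ lies in $[1/6,1/2]$. Hence the two message laws $Q_0,Q_1$ have likelihood ratios in $[1/10,10]$. Both relative entropies between them are therefore $O(\sum(\sqrt{Q_0}-\sqrt{Q_1})^2)$, which is $O(I/c)$ by (4). By (3), the cost in column 0 is $O(\mu_aI/c)=O(I)$. $\square$

Apply Claim 3 to each of the four lines, and run the resulting protocols in parallel. We obtain an $L$-round protocol $T'$ such that, with $e_j'=e_j(T')$ and $\delta_j=(e_j'-e_j(T))_+$,
$$I(T')+\ell_1(\delta_1+\delta_2)\lesssim\rho_LI.$$

If $\delta_j>0$, let terminal $j$ also reveal its bit in the last round with probability $\delta_j/e_j'$. This lowers the error to at most $e_j(T)$. By Fano's inequality, the additional cost is at most $\delta_jh(e_j')/e_j'$.

If $e_j'\ge n^{-2}$, this cost is at most $\delta_j(1+2\ell_1)\lesssim\rho_LI$. If $e_j'<n^{-2}$, it is at most $h(n^{-2})\lesssim1/n$. In the latter case $e_j(T)<n^{-2}$, so $T$ has $\theta\ge1/2$ in the corresponding lines. Lemma 4(b) then gives $I\gtrsim1/n$.

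The total cost is thus $O(\rho_LI)$. Taking the infimum over $T$ completes the proof. $\square$

### D. Proof of Theorem 5

If (12) holds, one round of WZ coding attains $R_{\rm g}$. Conversely, suppose $R_\infty=R_{\rm g}$. Choose a sequence of positive protocols with $e_j(T)\le D_j+o(1)$ and $I(T)\to R_{\rm g}$. Since each direction obeys its conditional RD bound,
$$I(S_j;T|S_{j'})\to R_{S_j|S_{j'}}(D_j),\qquad j=1,2.$$
All limits below are along this sequence. We discard source letters of probability zero.

*Step 1: The posteriors stay away from the boundary.* By the two assumptions, there is a finite $\sigma>0$ such that $D_1$ is the unique minimizer of $R_{S_1|S_2}(D)+\sigma D$. Denote the minimum by $G$.

For each $y$, let $q_y=P_{S_1|S_2=y}$. For distributions $q$ on the support of $q_y$, define
$$\Phi_y(q)=D(q\|q_y)+\sigma\min_{\hat s}\sum_xq(x)d_1(x,\hat s).$$
Then $G$ is the average over $S_2=y$ of the lower convex envelope of $\Phi_y$ at $q_y$. Since $q_y$ is interior to its simplex, the envelope has a supporting affine function there. Subtract this function from $\Phi_y$ to obtain a continuous function $E_y\ge0$. For every finite-valued $U$,
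$$I(S_1;U|S_2)+\sigma e_1(U)-G=\mathbb E\big[E_{S_2}(P_{S_1|S_2,U})\big].\tag{15}$$
For $U=T$, this quantity tends to zero.

The function $E_y$ is strictly positive on the boundary of its simplex. Indeed, moving a fraction $\epsilon$ of the way from a boundary point toward $q_y$ lowers the divergence by order $\epsilon\ln(1/\epsilon)$ and changes the other terms by $O(\epsilon)$. By compactness, there is thus a fixed $\delta>0$ such that, with probability tending to one, all posterior masses on the support of $q_y$ are at least $\delta$. The same holds with the terminals exchanged.

*Step 2: The transcript laws are comparable.* For sequences of laws, write $P\preceq Q$ if there is a constant $A$ with $\sup_{\mathcal F}[P(\mathcal F)-AQ(\mathcal F)]\to0$, where $\mathcal F$ ranges over events. Write $P\sim Q$ if both $P\preceq Q$ and $Q\preceq P$. This is an equivalence relation.

Step 1 shows that $P_{xy}\sim P_{x'y}$ when both pairs are in the support of the source, and likewise $P_{xy}\sim P_{xy'}$. To reach pairs outside the support, we prove that
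$$P_{x'y}\sim P_{xy}\sim P_{xy'}\quad\Longrightarrow\quad P_{x'y'}\sim P_{xy}.\tag{16}$$

Let $A\ge1$ serve for all the relations on the left. Reveal the messages one at a time. Let $s$ and $t$ be the running likelihood ratios of $P_{x'y}$ and $P_{xy'}$ with respect to $P_{xy}$. Each message changes at most one of them, and by (2) the ratio for $P_{x'y'}$ is $st$.

Let $\mathcal F$ be the event that $s$ ever exceeds $2A$. Decomposing by the first such time gives
$$2A\,P_{xy}(\mathcal F)\le P_{x'y}(\mathcal F)\le A\,P_{xy}(\mathcal F)+o(1),$$
so $P_{x'y}(\mathcal F)\to0$. Under $P_{x'y'}$, the probability that $s$ exceeds $2A$ before $t$ does is at most $2A\,P_{x'y}(\mathcal F)$, which tends to zero. The same argument applies to $t$. Hence $st\le4A^2$ with $P_{x'y'}$-probability tending to one, and $P_{x'y'}\preceq P_{xy}$.

For the reverse relation, let $\mathcal F'$ be the event that the final value of $s$ is below $1/(2A)$. Then
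$$P_{xy}(\mathcal F')\le A\,P_{x'y}(\mathcal F')+o(1)\le\tfrac12P_{xy}(\mathcal F')+o(1),$$
so $P_{xy}(\mathcal F')\to0$. The same holds for $t$. Thus $P_{xy}\preceq P_{x'y'}$, which proves (16).

View the support of the source as a bipartite graph. Applying (16) along paths shows that all laws $P_{xy}$ with $x$ and $y$ in one connected component are equivalent.

*Step 3: Removing the interaction.* Fix one letter $y_0$ in each component. Terminal 1 simulates the protocol alone, using the letter $y_0$ of its own component in place of $S_2$. It sends the resulting transcript $U$. Then $U-S_1-S_2$ is a Markov chain.

By (2), the posterior of $S_1$ given $(S_2,U)=(y,\tau)$ equals its posterior given $(S_2,T)=(y,\tau)$. For each pair $(x,y)$ in the support, $E_y$ evaluated at this posterior tends to zero in probability under $P_{xy}$. By Step 2, it also does so under $P_{xy_0}$. Since $E_y$ is bounded, (15) tends to zero for $U$.

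Now $I(S_1;U|S_2)\ge R_{S_1|S_2}(e_1(U))$, and $D_1$ is the unique minimizer defining $G$. Therefore $e_1(U)\to D_1$ and $I(S_1;U|S_2)\to R_{S_1|S_2}(D_1)$. Continuity of the WZ function gives (12) for $j=1$, and the case $j=2$ is symmetric.

Finally, suppose both inequalities in (1) are equalities. If $(D_1,D_2)$ is achievable, Lemma 1 gives $R_\infty\le R_{\rm g}$, and hence (12). If (12) holds, WZ coding followed by channel coding achieves $(D_1,D_2)$. $\square$
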